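\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Target-point path following for a car-type vehicle with bounded controls: a short stability proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
This paper concerns the saturated controller of Laghrouche, Harmouche and Chitour, which steers a point at distance $d$ ahead of a car-type vehicle onto a path of curvature at most $\kappa_{max}$. We give a short, self-contained proof of their theorem: with their tuning and a large enough gain, the error system is globally asymptotically stable. The proof consists of two differential inequalities for two explicit functions. It needs no Riccati equation, no bootstrap and no outside result on saturated systems. The curvature of the vehicle itself stays bounded if $d\kappa_{max}<1$ and the initial heading and curvature errors satisfy an explicit inequality. The original argument for this last point takes both errors equal to zero, and we show that some restriction is unavoidable.

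\section{Introduction}
A vehicle guided by a camera is often required to keep a target point, located in front of it, on a prescribed path. Consolini, Piazzi and Tosques \cite{CPT} gave a local solution of this problem by dynamic inversion. Saturated tracking controllers for vehicles without a target point were designed by Jiang, Lefeber and Nijmeijer \cite{JLN} and by Lee et al.\ \cite{Lee}. Laghrouche, Chitour, Harmouche and Ahmed \cite{uni} treated a unicycle with a target point. They showed that the errors enter an invariant strip, and built a strict Lyapunov function on that strip.

Laghrouche, Harmouche and Chitour \cite{LHC} then treated the car, whose extra integrator makes the analysis much longer. Their proof computes the $L_2$-gain of a linear subsystem and the asymptotics of a Riccati equation. This yields a function that decreases outside a small box, and the box is shrunk to a point by a bootstrap. Finally, the outer saturation is removed by appealing to two theorems of Chitour \cite{Chi01} on the saturated double integrator. We know of no other proof of their theorem.

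We show that the two-stage plan of \cite{uni} also works for the car, with the feedback and gains of \cite{LHC} unchanged. Two observations make this possible.

The first concerns the double integrator with feedback $-\sigma(X+Y)$, where $\sigma$ is the saturation. Without disturbances, $Y^2+\int_0^X\sigma+\int_0^{X+Y}\sigma$ is a known strict Lyapunov function, because $\sigma$ is monotone (see \cite[Remark 12]{Chi21} and the reference given there). We use a single integral, taken up to the midpoint $X+Y/2$. Monotonicity then absorbs the disturbances too. The resulting inequality brings the system out of saturation and also supplies the gain estimate needed afterwards.

The second concerns the position errors. We shift the lateral error by a linear combination of the angular errors. This is the usual coordinate of nested saturation and forwarding designs \cite{Teel,MP}, and its square contains the cross terms of the function used in \cite{LHC}. We then modify the energy of the longitudinal error so that the leading terms involving the path curvature cancel exactly. A weighted sum of the two functions, as is standard for interconnected systems \cite{Khalil}, finishes the proof.

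Section II recalls the model. Section III states the theorem and proves stability of the error system. Section IV returns to the vehicle, and Section V concludes. The two differential inequalities are proved in Section VI.

\section{Vehicle model and reference trajectory}
We use the model of \cite{LHC}. The path $\Gamma$ is traveled by a virtual vehicle whose speed $u$ is a control:
\[
\dot p_r=u\cos\psi_r,\quad \dot q_r=u\sin\psi_r,\quad \dot\psi_r=u\kappa_r,\quad \dot\kappa_r=u\rho_r,
\qquad |\kappa_r|\le\kappa_{max}.
\]
The real vehicle has input $\rho_0$ and a continuous, uncontrolled speed $V_x(t)\in[V_{min},V_{max}]$, with $V_{min}>0$:
\[
\dot x=V_x\cos\psi,\quad \dot y=V_x\sin\psi,\quad \dot\psi=V_x\kappa,\quad \dot\kappa=V_x\rho_0 .
\]
Put $\alpha=\arctan(d\kappa)$. The target point $(p,q)=(x+d\cos\psi,\,y+d\sin\psi)$ has heading $\theta=\psi+\alpha$ and speed $v_d=V_x/\cos\alpha$. Its arclength $s=\int_0^t v_d$ will serve as time, and a prime denotes $d/ds$. Let $\omega=\theta'$ and $\rho=\omega'$. Since $\psi'=\kappa\cos\alpha$, we have
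\begin{equation}\label{alpha}
\alpha'=\omega-\frac{\sin\alpha}{d},\qquad \rho_0=\frac{\alpha'}{d\cos^3\alpha}.
\end{equation}
The controller thus chooses $\rho$, integrates it to get $\omega$, and obtains $\rho_0$ from \eqref{alpha}.

The errors are $\xi=\theta-\psi_r$, $\eta=\omega-\kappa_r$ and
\[
y_1=(p-p_r)\cos\psi_r+(q-q_r)\sin\psi_r,\qquad
y_2=-(p-p_r)\sin\psi_r+(q-q_r)\cos\psi_r .
\]
Write $u=v_d(1+u_1)$, $\rho=\rho_r(1+u_1)+u_2$ and $\mu=\kappa_r(1+u_1)$. Differentiation gives
\[
(\Sigma)\qquad
\left\{
\begin{aligned}
y_1'&=-u_1+\cos\xi-1+\mu y_2,\\
y_2'&=\sin\xi-\mu y_1,\\
\xi'&=\eta-\kappa_r u_1,\\
\eta'&=u_2 .
\end{aligned}
\right.
\]
In $(\Sigma)$ we regard $\kappa_r$ as an arbitrary continuous function of $s$ with $|\kappa_r|\le\kappa_{max}$.

\section{Control law and Lyapunov function}
Let $\sigma(w)=w/\max(1,|w|)$. The feedback of \cite{LHC} is
\begin{equation}\label{control}
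u_1=C_1\sigma(y_1),\qquad
u_2=-D\,\sigma\Big(\frac{k_1\xi+k_2\eta+C_2\sigma(y_2)}{D}\Big),
\end{equation}
with the gains
\begin{equation}\label{gains}
a=\frac3{16},\qquad k_1=ak_2^2,\qquad C_2=\frac1{2\beta k_2},\qquad C_1=\frac{aC_2}{4k_2}.
\end{equation}

\begin{theorem}\label{main}
Let $\kappa_{max}>0$ and $d>0$ satisfy $d\kappa_{max}<1$, and put $m=1/d-\kappa_{max}$. There is a constant $K$, depending only on $\kappa_{max}$ and $d$, such that for all $\beta>8$, $D>0$ and $k_2\ge K\max(1,1/D)$, the feedback \eqref{control}--\eqref{gains} has the following properties.
\begin{itemize}
\item[(i)] The origin of $(\Sigma)$ is globally asymptotically stable on $\mathbb R^4$.
\item[(ii)] Let the initial position error and $\kappa(0)$ be arbitrary, and suppose that
\begin{equation}\label{init}
\eta(0)^2+2D\Big|\xi(0)+\frac{k_2}{2k_1}\eta(0)\Big|<m^2 .
\end{equation}
Then the motion of the vehicle is defined for all $t\ge0$, the functions $\kappa$, $\rho_0$ and $u$ are bounded, and $(y_1,y_2,\xi,\eta)\to0$ as $t\to\infty$.
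\end{itemize}
\end{theorem}

Part (i) is the stability assertion of the main theorem of \cite{LHC} (Theorem III.2 there). Part (ii) corresponds to its companion, Lemma IV.1, whose proof in \cite{LHC} assumes $\xi(0)=\eta(0)=0$. That case satisfies \eqref{init}. Remarks \ref{any} and \ref{blow} show how to track from any state of the vehicle, and why \eqref{init} cannot simply be deleted.

The rest of this section proves (i). Set
\[
k=k_2,\qquad b=1+\kappa_{max}^2,\qquad c=\frac{C_2}{k_1},\qquad N=\frac D{C_2}=2\beta kD,\qquad
S=y_1\sigma(y_1)+y_2\sigma(y_2).
\]
Taking $K\ge\max(114,2\sqrt b)$, and noting that $C_1=a^2kc/4=a/(8\beta k^2)$, we have
\begin{equation}\label{sizes}
k\ge114,\qquad c\le C_1\le\frac1k,\qquad N\ge25\sqrt b .
\end{equation}
The right-hand side of $(\Sigma)$ is locally Lipschitz in the state and grows at most linearly, so its solutions exist for all $s\ge0$.

\subsection{Estimate for $\xi$ and $\eta$}
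Put $X=k_1\xi/C_2$, $Y=k\eta/C_2$ and $\sigma_N(w)=N\sigma(w/N)$. The last two equations of $(\Sigma)$ read
\begin{equation}\label{XY}
X'=ak\,(Y+\delta_1),\qquad Y'=-k\,\sigma_N(X+Y+\delta_2),
\end{equation}
where $\delta_1=-\frac a4\kappa_r\sigma(y_1)$ and $\delta_2=\sigma(y_2)$. Since $\sigma(w)^2\le\min(1,w\sigma(w))$,
\begin{equation}\label{delta}
|\delta|^2:=\delta_1^2+\delta_2^2\le b\min(1,S).
\end{equation}
Our first function is
\[
V=\frac a2\,Y^2+\int_0^{X+Y/2}\sigma_N(w)\,dw .
\]

\begin{lemma}\label{leV}
Along every solution of \eqref{XY},
\[
\frac{V'}k\le|\delta|^2-\frac1{16}\min(V,N^2).
\]
\end{lemma}

The proof is in Section VI. By \eqref{sizes} and \eqref{delta}, the lemma gives $V'\le-kb$ whenever $V\ge32b$. Hence
\begin{equation}\label{Vmax}
V(s)\le\max(V(0),32b),
\end{equation}
and every solution of $(\Sigma)$ enters the strip $\Omega=\{V\le32b\}\subset\mathbb R^4$ in finite time and stays there.

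On $\Omega$ we have $V<N^2/2$, which forces $|X+Y/2|<N$ and $V=\frac a2Y^2+\frac12(X+Y/2)^2$. With $r=\sqrt V$, it follows that
\begin{equation}\label{r}
|X|,\ |Y|,\ |X+Y|\le4r\quad\text{and}\quad r\le6\sqrt b\qquad\text{on }\Omega .
\end{equation}
In particular $|X+Y+\delta_2|\le25\sqrt b\le N$, so the outer saturation in $u_2$ is inactive on $\Omega$.

\subsection{Estimate for $y_1$ and $y_2$}
Recalling that $u_1=C_1\sigma(y_1)$, define
\[
\zeta=\frac{k\xi+\eta}{k_1},\qquad z=y_2+\zeta,\qquad g(y_1)=y_1+\frac k{k_1}\,\frac{u_1}{1+u_1}.
\]
By \eqref{sizes}, $1\le g(y_1)/y_1\le2$ for $y_1\ne0$. On $\Omega$ we have $\eta'=-k_1\xi-k\eta-C_2\sigma(y_2)$, and so $\zeta'=-\xi-c\sigma(y_2)-\frac k{k_1}\kappa_ru_1$. Since $\mu g(y_1)=\mu y_1+\frac k{k_1}\kappa_ru_1$, we obtain on $\Omega$
\begin{equation}\label{yz}
\begin{aligned}
y_1'&=-C_1\sigma(y_1)+\mu z+e_1, &\qquad e_1&=\cos\xi-1-\mu\zeta,\\
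z'&=-c\,\sigma(y_2)-\mu g(y_1)+e_2, & e_2&=\sin\xi-\xi .
\end{aligned}
\end{equation}
The terms $\mu z$ and $-\mu g(y_1)$ cancel in the derivative of our second function,
\[
W=\int_0^{y_1}g(w)\,dw+\frac{z^2}2 .
\]

\begin{lemma}\label{leW}
There is a constant $M$, depending only on $\kappa_{max}$, such that under \eqref{sizes} every solution of $(\Sigma)$ satisfies, while in $\Omega$,
\[
\frac{W'}c\le-S+\frac Mk\,(S+V).
\]
\end{lemma}

The proof is in Section VI.

\subsection{Final step}
Let
\[
L=\frac Wc+\frac V{2bk}.
\]
As $(y_1,z,X,Y)$ are linear coordinates on $\mathbb R^4$, the function $L$ is $C^1$, positive definite and radially unbounded. On $\Omega$, Lemma \ref{leV} and \eqref{delta} give $V'/k\le bS-V/16$. Take $K\ge64bM$. Then Lemma \ref{leW} yields
\[
L'\le-\frac S2-\frac V{32b}+\frac Mk(S+V)\le-\frac{S+V}{64b}\qquad\text{on }\Omega .
\]
The last expression is a negative definite function of the state, independent of $s$. Since $\Omega$ is a forward invariant neighborhood of the origin, Lyapunov's direct method shows that the origin is stable and attracts all of $\Omega$. Every solution enters $\Omega$, so (i) is proved.\hfill$\square$

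\begin{remark}
With $y_1$ in place of $g(y_1)$, the term $-\frac a4\kappa_r\sigma(y_1)z$ would remain in $W'/c$. It does not become small as $k$ grows. In \cite{LHC} the corresponding term is compared with a quarter of the lateral dissipation, which requires $a\kappa_{max}\le1$. The exact cancellation covers every $\kappa_{max}$.
\end{remark}

\section{Tracking by the original vehicle}
We now prove (ii). The point is to keep $\alpha$ away from $\pm\pi/2$, where $\kappa$ is infinite. We work on the maximal interval of existence of the vehicle's motion, on which the errors obey $(\Sigma)$.

Since $0\le\int_0^w\sigma_N\le N|w|$, the definition of $V$ gives
\[
\eta^2\le\frac{2C_2^2}{k_1}\,V\le\eta^2+2D\Big|\xi+\frac k{2k_1}\eta\Big| .
\]
Enlarge $K$ so that $K^4\ge2b/m^2$. Then $64bC_2^2/k_1=16b/(a\beta^2k^4)<m^2$. By \eqref{init} and \eqref{Vmax}, we get $\sup|\eta|<m$, and therefore $d\sup|\omega|<1$.

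Choose $\alpha^*\in(|\alpha(0)|,\pi/2)$ with $\sin\alpha^*>d\sup|\omega|$. By \eqref{alpha}, $\alpha'<0$ at $\alpha=\alpha^*$ and $\alpha'>0$ at $\alpha=-\alpha^*$. Thus $|\alpha|\le\alpha^*$ throughout. It follows that $\kappa$, $\rho_0$, $v_d$ and $u$ are bounded, so the motion cannot escape in finite time. Finally $s\ge V_{min}t\to\infty$, and (i) gives the convergence of the errors. Theorem \ref{main} is proved.\hfill$\square$

\begin{remark}\label{any}
Tracking is possible from every state $(x,y,\psi,\kappa)$ of the vehicle. Indeed, $\omega$ is a state of the controller and may be initialized so that $\eta(0)=0$. The angles may be chosen modulo $2\pi$ so that $|\xi(0)|\le\pi$. If $D<m^2/(2\pi)$, then \eqref{init} already holds.

For larger $D$, precede the feedback by the following maneuver. On $0\le s\le T$ apply $u_1=0$ and $u_2=f''$, where $f(s)=\xi(0)\cos^2\frac{\pi s}{2T}$. Then $\xi=f$ and $\eta=f'$. For $T$ large, $|u_2|\le D$ and $\sup|\eta|<m$, so $\kappa$ stays bounded by the argument above. At $s=T$ we have $\xi=\eta=0$, and (ii) applies from there.
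\end{remark}

\begin{remark}\label{blow}
Part (ii) fails for unrestricted initial errors, whatever the gains. Suppose $\eta(0)\ge D+\kappa_{max}+1/d+\pi$. Since $|\eta'|\le D$, equation \eqref{alpha} gives $\alpha'\ge\pi$ as long as $s\le1$. So $\alpha$ reaches $\pi/2$ before $s=1$, and $\kappa$ blows up before $t=1/V_{min}$.
\end{remark}

\section{Conclusion}
For $k_2$ large, the global asymptotic stability of the error system of \cite{LHC} follows from two explicit functions. The function $V$ drives the errors into a strip where the outer saturation is inactive, and a weighted sum of $V$ and $W$ is a strict Lyapunov function on that strip. When $d\kappa_{max}<1$ and \eqref{init} holds, $V$ also keeps the curvature of the vehicle bounded.

\section{Proof of technical lemmas}
\subsection{Proof of Lemma \ref{leV}}
Put $w_1=X+Y/2$, $w_2=X+Y+\delta_2$, $P=\sigma_N(w_1)$ and $Q=\sigma_N(w_2)$. Then $Y=2(w_2-w_1-\delta_2)$, and \eqref{XY} gives
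\begin{align*}
\frac{V'}k&=-aY(Q-P)-\frac{PQ}2+a\delta_1P\\
&=-2a(w_2-w_1)(Q-P)-\frac{PQ}2+a(\delta_1-2\delta_2)P+2a\delta_2Q .
\end{align*}
Since $\sigma_N$ is nondecreasing and $1$-Lipschitz, $(w_2-w_1)(Q-P)\ge(Q-P)^2$. As $2a\ge\frac14$, the first two terms of the last line sum to at most
\[
-\frac{(Q-P)^2}4-\frac{PQ}2=-\frac{P^2+Q^2}4 .
\]
Apply Young's inequality $AB\le2A^2+B^2/8$ to the other two terms, and use $(\delta_1-2\delta_2)^2\le5|\delta|^2$. This gives
\begin{equation}\label{PQ}
\frac{V'}k\le-\frac{P^2+Q^2}8+18a^2|\delta|^2 .
\end{equation}
If $|w_1|>N$ or $|w_2|>N$, then $P^2+Q^2\ge N^2$. Otherwise $P=w_1$ and $Q=w_2$, so that
\[
V=2a(Q-P-\delta_2)^2+\frac{P^2}2\le\Big(6a+\frac12\Big)(P^2+Q^2+\delta_2^2).
\]
In both cases $P^2+Q^2\ge\frac12\min(V,N^2)-\delta_2^2$. Inserting this in \eqref{PQ} proves the lemma, because $18a^2+\frac18=\frac{97}{128}<1$.\hfill$\square$

\subsection{Proof of Lemma \ref{leW}}
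By \eqref{yz} and $z=y_2+\zeta$,
\[
W'=-C_1g(y_1)\sigma(y_1)-c\,y_2\sigma(y_2)+R,\qquad R=g(y_1)e_1+ze_2-c\,\zeta\sigma(y_2).
\]
Since $C_1\ge c$ and $g(y_1)\sigma(y_1)\ge y_1\sigma(y_1)$, we have $W'\le-cS+R$.

Below, $C$ denotes constants that depend only on $\kappa_{max}$. We have
\[
\xi=cX,\qquad \zeta=\frac ck\Big(\frac Xa+Y\Big),\qquad |\mu|\le2\kappa_{max}.
\]
Both $|\cos\xi-1|$ and $|\sin\xi-\xi|$ are at most $\xi^2$. By \eqref{r} and $c\le1/k$, we have $\xi^2\le16c^2r^2\le Ccr/k$. Hence $|\zeta|+|e_1|+|e_2|\le Ccr/k$. Using $|g(y_1)|\le2|y_1|$, $|z|\le|y_2|+Cr$ and $c|\sigma(y_2)|\le|y_2|$, we get
\[
|R|\le\frac{Cc}k\,\big(r|y_1|+r|y_2|+V\big).
\]
If $|y_i|\le1$, then $r|y_i|\le r^2+y_i^2=V+y_i\sigma(y_i)$. If $|y_i|>1$, then $r|y_i|\le6\sqrt b\,y_i\sigma(y_i)$ by \eqref{r}. Therefore $|R|\le\frac{Mc}k(S+V)$, with $M$ depending only on $\kappa_{max}$.\hfill$\square$

\end{document}
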